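# Individual Fairness of Causally Fair Wasserstein DRO Is Governed by the Smoothness of the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally fair Distributionally Robust Optimization (DRO) compares individuals through a norm on their non-sensitive exogenous variables, and its existing theory allows any norm. We ask which norms make the robust solution individually fair. We answer this for multi-output least squares over all measurable predictors and every finite Wasserstein order $p\ge2$. The smallest disparity that can be guaranteed between similar individuals equals, up to dimension-free factors, the square root of the norm's modulus of smoothness. Consequently, a Lipschitz solution exists for every distribution with bounded responses if and only if the norm is 2-uniformly smooth. For $p=2$, we determine the best Lipschitz constant for every norm within a factor $\sqrt{3/2}$. For the $\ell^1$ norm, we give an additive noise model whose essentially unique solution is nowhere Lipschitz. The upper bounds rest on a new selection theorem for intersections of balls.

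## 1 Introduction

A predictor $h$ satisfies **individual fairness** [2] with respect to a **fair metric** $d$ if, for some constant $L$,
$$|h(v)-h(v')|\le L\,d(v,v')\qquad\text{for all }v,v'.\tag{1}$$
Ehyaei, Farnadi and Samadi [1] derive $d$ from a **Structural Causal Model (SCM)**. Their **Causally Fair Dissimilarity Function (CFDF)** applies a norm to the difference between the non-sensitive exogenous variables of two individuals. With (1) as motivation, they use it as the transport cost in **Wasserstein DRO**.

The norm is left unspecified in [1], and it enters the regularizers there only through its dual norm. This suggests that the choice is harmless. We ask: *for which norms does causally fair DRO have a solution satisfying (1)?*

We minimize over all measurable predictors, so that any fairness is due to the robust objective and not to the model class. With one output, the norm is indeed harmless (Remark 1). Once two quantities are predicted together, such as a credit limit and an interest rate, the norm decides whether a fair solution must exist. Earlier work is compared with our results in Section 4.1.

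### 1.1 Our Contributions

- We determine the fairness guarantee of causally fair DRO for every norm and every distance up to the DRO radius (Thm. 1).
- We characterize the norms that always admit an individually fair solution (Cor. 1).
- We locate the optimal constant in (1), for $p=2$, within a factor $\sqrt{3/2}$ (Thm. 2).
- We prove a dimension-free selection theorem, which makes a predictor fair without increasing its robust risk (Thm. 3).
- We construct nowhere-fair solutions (Prop. 1), and show that approximate optimization restores fairness cheaply for $\ell^\infty$ but not for $\ell^1$ (Prop. 2).

## 2 Preliminaries & Notations

**Data Model.** The feature vector $V\in\mathcal V=\mathcal A\times\mathbb R^n$ has a sensitive part in a nonempty Euclidean Borel set $\mathcal A$, and $n$ non-sensitive coordinates. The response is $Y\in\mathbb R^m$, and $(V,Y)\sim\mathbb P$. We write $|\cdot|$ for the Euclidean norm and assume $\sigma^2:=\mathbb E|Y-\mathbb EY|^2<\infty$. As in the duality theorem of [1], the reference distribution $\mathbb P$ is arbitrary and may be empirical.

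**Counterfactuals.** In an additive noise model, $V_i=f_i(V_{\mathrm{Pa}(i)})+U_i$ along an acyclic graph. Let $\pi(v)\in\mathbb R^n$ collect the residuals $v_i-f_i(v_{\mathrm{Pa}(i)})$ of the non-sensitive coordinates. The semi-latent map $g(v)=(a,\pi(v))$, where $a$ is the sensitive part of $v$, is a bijection of $\mathcal V$. The **twins** of $v$ are $\ddot v_a=g^{-1}(a,\pi(v))$ for $a\in\mathcal A$. The CFDF of a norm $\|\cdot\|$ on $\mathbb R^n$ is
$$d(v,v')=\|\pi(v)-\pi(v')\|.$$

**Causally Fair DRO.** Following [1], the adversary moves features and leaves responses fixed. For a Borel map $h:\mathcal V\to\mathbb R^m$, set
$$\mathcal R_\delta(h)=\sup\big\{\mathbb E|h(V')-Y|^2:\ \mathbb E\,d^p(V,V')\le\delta^p\big\},\qquad \mathcal R^{cf}(h)=\mathbb E\sup_{a\in\mathcal A}|h(\ddot V_a)-Y|^2.$$
The first supremum is over joint laws of $(V,Y,V')$ with $(V,Y)\sim\mathbb P$. A **solution** is a minimizer of $\mathcal R_\delta$ over all Borel maps, and $\mathcal R_\delta^*$ is the infimum. The constant predictor $\mathbb EY$ gives $\mathcal R_\delta^*\le\sigma^2$.

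**Measuring Unfairness.** Let $\mathrm{Lip}(h)$ be the least $L$ in (1), or $\infty$ if there is none. The **disparity** at distance $r$ is
$$D_h(r)=\sup\{|h(v)-h(v')|:\ d(v,v')\le r\}.$$

## 3 Smoothness of a Causally Fair Dissimilarity Function

A small example indicates why the norm could matter.

**Example 1.** Take the model of gender, education and income from [1]: $E=G+U_1$ and $I=G+2E+U_2$. Let $p=2$, and suppose that attacking one output leads the adversary to shift $U_1$ by one unit. A further shift of $U_2$ by $w$ costs $w^2$ under the Euclidean norm. Under the $\ell^1$ norm it costs $2|w|+w^2$. In the second case, another output might vary by about $\sqrt{|w|}$ without being worth attacking. Proposition 1 shows that this happens at the optimum.

The relevant quantity is the second difference of the cost.

**Definition 1 (Smoothness).** The modulus of smoothness of the squared norm is
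$$\rho(t)=\sup\Big\{\tfrac12\|x+e\|^2+\tfrac12\|x-e\|^2-\|x\|^2:\ \|x\|\le1,\ \|e\|\le t\Big\}.$$
The smoothness constant $S\in[1,\infty]$ is the least number such that
$$\|x+e\|^2+\|x-e\|^2\le2\|x\|^2+2S^2\|e\|^2\qquad\text{for all }x,e.$$
The norm is **2-uniformly smooth** if $S<\infty$.

The function $\rho$ is convex, and $t^2\le\rho(t)\le2t+t^2$. Homogeneity gives $S^2=\sup_{0<t\le1}\rho(t)/t^2$.

**Assumption 1.**

1. The SCM is an additive noise model with Borel structural equations.
2. The transport cost is the CFDF of a norm, with $p\in[2,\infty)$ and $\delta>0$.
3. There are $n\ge2$ non-sensitive features and $m\ge2$ outputs.

This assumption is in force throughout, except in Remark 1.

## 4 Individual Fairness of Causally Fair DRO

Our first theorem gives matching bounds for every norm and every such SCM.

**Theorem 1 (Modulus of Fairness).**

(i) For every $\mathbb P$ with $|Y|\le1$, some solution $h$ satisfies
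$$D_h(t\delta)\le3p\sqrt{\rho(t)}\qquad\text{for all }t\ge0.$$

(ii) There is a $\mathbb P$ with $|Y|\le1$ for which every solution $h$ satisfies
$$D_h(t\delta)\ge\tfrac1{10}\sqrt{\rho(t)}\qquad\text{for all }0<t\le1.$$
This holds even if $D_h$ only compares individuals of positive probability.

**Corollary 1 (Characterization of Fair Norms).** An individually fair solution exists for every $\mathbb P$ with bounded responses if and only if the norm is 2-uniformly smooth.

This follows by rescaling $Y$ and using $S^2=\sup_{0<t\le1}\rho(t)/t^2$.

**Example 2.** The classical smoothness estimates for $\ell^q$ norms (see [3]) give the following picture.

| Norm | $\rho(t)$ on $(0,1]$ | $S$ | Optimal Hölder exponent |
|---|---|---|---|
| $\ell^q$, $2\le q<\infty$ | $\asymp t^2$ | $\sqrt{q-1}$ | $1$ |
| $\ell^q$, $1<q<2$ | $\asymp t^q$ | $\infty$ | $q/2$ |
| $\ell^1$, $\ell^\infty$ | $2t+t^2$ | $\infty$ | $1/2$ |

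For $p=2$, the constants can be sharpened and the responses need not be bounded.

**Theorem 2 (Optimal Fairness Constant).** Let $p=2$.

(i) If $S<\infty$, then for every $h$ with $\mathcal R_\delta(h)<\infty$ there is a predictor $\tilde h$ with
$$\mathcal R_\delta(\tilde h)\le\mathcal R_\delta(h),\qquad \mathrm{Lip}(\tilde h)\le\sqrt{\tfrac32}\,\frac S\delta\sqrt{\mathcal R_\delta(h)-\mathcal R^{cf}(h)}.$$
Moreover, some solution has Lipschitz constant at most $\sqrt{3/2}\,S\sigma/\delta$.

(ii) For every $0<s_0<S$, there is a $\mathbb P$ with at most ten atoms for which every solution has $\mathrm{Lip}(h)>s_0\sigma/\delta$.

The difference $\mathcal R_\delta-\mathcal R^{cf}$ is the DRO regularizer studied in [1]. By part (i), it bounds the individual fairness constant that can be reached at no cost in robust risk.

**Remark 1 (Linear and Scalar Predictors).** Let $p=2$. In two familiar settings, the bound $\sigma/\delta$ holds for every norm.

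If $h$ is affine in $\pi(v)$, a symmetric random shift of length $\delta$ gives $\delta^2\mathrm{Lip}(h)^2\le\mathcal R_\delta(h)$.

If $m=1$, take $\lambda$ and $\Phi$ from Lemma 1. The McShane-type formula
$$H(x')=\inf_{x,y}\Big\{y+\sqrt{\Phi(x,y)+\lambda\|x'-x\|^2}\Big\}$$
dominates $h(g^{-1}(a,x'))$ and is $\sqrt\lambda$-Lipschitz. It therefore satisfies (2), and Lemma 2 yields a solution with constant at most $\sigma/\delta$.

With two outputs, unfairness can occur everywhere.

**Proposition 1 (Nowhere-Fair Solutions).** Let the norm be $\ell^q$ with $1\le q<2$. There is a $\mathbb P$, whose non-sensitive exogenous variables are independent with smooth positive densities, such that for each level $a$ the map $x\mapsto h(g^{-1}(a,x))$ is the same almost everywhere for all solutions $h$. A solution exists, and none is Lipschitz on any $d$-ball of positive radius.

The $\ell^1$ and $\ell^\infty$ norms have the same modulus. They behave differently when a suboptimal predictor is acceptable.

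**Proposition 2 (Approximate Solutions).** Let $p=2$.

(i) For $\ell^\infty$ with $n\ge3$, every $\mathbb P$ and every $0<\varepsilon\le1$, some $h$ has
$$\mathcal R_\delta(h)\le e^\varepsilon\mathcal R_\delta^*,\qquad \mathrm{Lip}(h)\le\sqrt{3\varepsilon^{-1}\log n}\;\sigma/\delta.$$

(ii) For $\ell^1$ with $m=n$ and every $K\ge1$, there are $\mathbb P$ and $\delta$ such that $\mathcal R_\delta(h)\le K\mathcal R_\delta^*$ implies $\mathrm{Lip}(h)\ge\frac{\sqrt n}{16K}\,\sigma/\delta>0$.

We now state the tool behind the upper bounds. Let $\omega:\mathbb R^n\to[0,\infty)$ be even. Call a locally Lipschitz function $F$ **$\omega$-semiconcave** if, for almost every $x$,
$$F(x+e)\le F(x)+\nabla F(x)\cdot e+\omega(e)\qquad\text{for all }e.$$

**Theorem 3 (Selection from Intersections of Balls).** Let $(y_i,F_i)_{i\in I}$ be a nonempty family of points in $\mathbb R^m$ and $\omega$-semiconcave functions on $\mathbb R^n$. Suppose a Borel map $\zeta$ satisfies $|\zeta(x)-y_i|^2\le F_i(x)$ for all $x,i$. Then there is $H:\mathbb R^n\to\mathbb R^m$ such that, for all $x,x',i$,
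$$|H(x)-y_i|^2\le F_i(x),\qquad |H(x)-H(x')|^2\le6\,\omega\Big(\frac{x-x'}2\Big).$$

The balls are not enlarged, which is what preserves exact optimality in DRO.

### 4.1 Related Works

**DRO and Individual Fairness.** Training with a fair transport cost goes back to Yurochkin, Bower and Sun [4], who certify a distributional relaxation of (1). The causal formulation and its regularizers are due to [1]. Multi-output linear DRO is treated in [5].

**Nonparametric Robust Decisions.** Zhang, Yang and Gao [6] construct Lipschitz optimal policies for the robust newsvendor. Yang et al. [7] describe optimal rules for convex costs under causal transport. Both results concern one-dimensional decisions, and the scalar part of Remark 1 follows their line of thought. Corollary 1 shows that Lipschitz optimality does not extend to two outputs for general norms.

**Backward Martingale Transport.** The closest vector-valued result we know is by Kramkov and Sîrbu [8, Thm. 2.5 and Ex. 2.4]. In our notation, it gives a $\sqrt\lambda$-Lipschitz minimizer of the problem with transport penalty $\lambda$, when $p=2$ and the norm is Euclidean. The Euclidean existence result is therefore essentially theirs, with the better constant $1$. Their method requires a quadratic form. To our knowledge, the bounds for other norms and the necessity of smoothness are new.

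**Lipschitz Extension.** Dualizing Lipschitz constraints into a reversible Markov chain is Ball's idea [9]. Naor, Peres, Schramm and Sheffield [10] combined it with the forward–backward martingales of Lyons and Zheng [11] to extend maps from 2-uniformly smooth spaces. Tsar'kov had treated Hilbert targets by another method (see [10]). We use both ideas. Extension prescribes values on a subset, whereas Theorem 3 imposes constraints at every point. Our additional ingredient is the point (6), which is reached by martingales from all times of a path simultaneously.

## 5 Discussion and Limitations

For multi-output regression, the norm in a CFDF determines what fairness the robust objective can deliver. An $\ell^q$ norm with $2\le q<\infty$ allows (1) to be imposed at no cost in robust risk. An $\ell^1$ or $\ell^\infty$ norm can make (1) incompatible with optimality.

The positive results assert that some solution is fair. They do not say that every solution is, and they do not supply an efficient training method. We treat only squared loss and $p\ge2$. The best dependence on $p$ in Theorem 1, and the exact constant between $S$ and $\sqrt{3/2}\,S$ for non-Euclidean norms, remain open.

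## A Supplementary Theoretical Details

The first lemma is a form of strong duality. Its proof follows the concavity argument of [12].

**Lemma 1 (Multiplier).** If $\mathcal R_\delta(h)<\infty$, there is $\lambda\ge0$ such that
$$\Phi(x,y):=\sup_{v'}\big\{|h(v')-y|^2-\lambda\|\pi(v')-x\|^p\big\}\ge0$$
satisfies $\lambda\delta^p+\mathbb E\Phi(\pi(V),Y)\le\mathcal R_\delta(h)$. In particular, $\lambda\delta^p\le\mathcal R_\delta(h)-\mathcal R^{cf}(h)$.

Furthermore, suppose a Borel map $H$ satisfies
$$|H(x')-y|^2\le\Phi(x,y)+\lambda\|x'-x\|^p\tag{2}$$
for all $x,x'$ and all $y$ in the support of $Y$. Then $\mathcal R_\delta(H\circ\pi)\le\mathcal R_\delta(h)$.

**Proof.** Mixing couplings shows that the robust risk is concave in the budget $\delta^p$. It is also nonnegative and nondecreasing, hence finite at every budget. A supergradient $\lambda\ge0$ at $\delta^p$ gives
$$\mathbb E\big[|h(V')-Y|^2-\lambda d^p(V,V')\big]\le\mathcal R_\delta(h)-\lambda\delta^p$$
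for every coupling of finite cost.

Define $\Phi_k$ by capping the expression in $\Phi$ at $k$ and restricting to $\|\pi(v')-x\|\le k$. A finite supremum of a Borel function over the nonempty sections of a Borel set is universally measurable and has universally measurable $\varepsilon$-maximizers [13, Props. 7.47, 7.50]. Using these as $V'$ gives $\mathbb E\Phi_k\le\mathcal R_\delta(h)-\lambda\delta^p$. Since $0\le\Phi_k\uparrow\Phi$, the first claim follows.

Restricting $v'$ to twins gives the second claim. Integrating (2) over an admissible coupling gives the last. ∎

**Lemma 2 (Existence).** Suppose $H_k\circ\pi$ is a minimizing sequence and the $H_k$ share a modulus of continuity. Then there is a solution $H\circ\pi$ in which $H$ has that modulus.

**Proof.** Since $\mathbb E|H_k(\pi(V))-Y|^2$ is eventually bounded, so is $H_k(0)$. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $H$. Fatou's lemma, applied to each admissible coupling, gives $\mathcal R_\delta(H\circ\pi)\le\mathcal R_\delta^*$. ∎

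The lower bounds use explicit saddle points.

**Definition 2 (Saddle System).** A saddle system consists of a Borel map $H$ and random variables $(U,Y,U')$, with $\mathbb E|Y|^2<\infty$, such that almost surely $\|U'-U\|=1$, $\mathbb E[Y\mid U']=H(U')$, and
$$|H(x)-Y|^2-\|x-U\|^2\le|H(U')-Y|^2-1\qquad\text{for all }x.\tag{3}$$

**Lemma 3 (Saddle Systems Determine Solutions).** Given a saddle system and $c>0$, let $\mathbb P$ be the law of $(V,cY)$, where $\pi(V)=\delta U$. Then $cH(\pi(\cdot)/\delta)$ is a solution. For each $a$, every solution satisfies $h(g^{-1}(a,\delta U'))=cH(U')$ almost surely.

**Proof.** By scaling, take $c=\delta=1$. Since $p\ge2$, admissible couplings have $\mathbb Ed^2\le1$. Thus (3) gives $\mathcal R_1(H\circ\pi)\le\mathbb E|H(U')-Y|^2$.

Conversely, $V'=g^{-1}(a,U')$ is admissible. By orthogonality of conditional expectation, every $h$ satisfies
$$\mathcal R_1(h)\ge\mathbb E|H(U')-Y|^2+\mathbb E|h(V')-H(U')|^2.\qquad∎$$

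**Lemma 4 (Gluing).** Take at most countably many saddle systems, with maps $H_k$ and a common bound $\|U\|,\|U'\|,|Y|\le r$. Translate $U$ and $U'$ in the $k$-th system by $o_k=10rk\,e$, where $\|e\|=1$. Then any mixture of the translated systems is a saddle system for
$$H(x)=\begin{cases}H_k(x-o_k)&\text{if }\|x-o_k\|\le2r\text{ for some }k,\\0&\text{otherwise.}\end{cases}$$

**Proof.** The translated $U'$ identifies its component, so only (3) needs checking. Its right side is nonnegative (take $x=U$) and at most $4r^2$. Hence $|H_k(x)|\le r+\sqrt{13}\,r\le5r$ for $\|x\|\le2r$.

Consider component $k$. On the $k$-th ball, (3) is unchanged. On any other ball, $|H(x)-Y|\le6r\le\|x-U\|$. Outside all balls, $|H(x)-Y|\le r\le\|x-U\|$. ∎

Write $N=\|\cdot\|^2$, with convex conjugate $N^*=\frac14\|\cdot\|_*^2$. For a unit vector $b$ and $\gamma\in\partial N(b)$, put
$$B(w)=\|b+w\|^2-1-\gamma(w).$$
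Since $\|\gamma\|_*=\gamma(b)=2$, we have $\|b+w\|^2\ge(1+\gamma(w)/2)^2$. Therefore $B(w)\ge\gamma(w)^2/4$.

**Lemma 5 (One Output Shields Another).** Let $0<\eta\le1$, and let $W:\mathbb R^n\to\mathbb R$ be bounded with
$$|W(x+w)-W(x)|^2\le(1-\eta^2)B(w)\qquad\text{for all }x,w.$$
Let $U'$ be square integrable, and let $\tau$ be an independent uniform sign. Then
$$H(x)=\big(W(x),\tfrac\eta2\gamma(x)\big),\qquad U=U'-\tau b,\qquad Y=H(U')-(0,\tau/\eta)$$
form a saddle system. For $m>2$, we append zero coordinates.

**Proof.** The first two conditions are immediate. The lower bound on $B$ gives $|H(x+w)-H(x)|^2\le B(w)$. Exchanging the two points gives the same bound with $B(-w)$. For $x=U'+w$, it follows that
$$|H(x)-Y|^2\le B(\tau w)+\tau\gamma(w)+\eta^{-2}=\|x-U\|^2-1+\eta^{-2}.$$
This is (3). ∎

The next lemma is a pointwise version of the classical duality between smoothness and convexity.

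**Lemma 6 (A Point of Large Curvature).** Let $0<t\le1$ and $0<\theta<1$, and set
$$s=\frac{\theta\sqrt{\rho(t)}}t,\qquad \varepsilon_0=\frac{(1-\theta)t}{4\theta^2}.$$
There are $b,\gamma$ as above and a linear functional $\phi$ with $\|\phi\|_*=1$ such that
$$B(w)\ge s^2\min\{|\phi(w)|,\varepsilon_0\}^2\qquad\text{for all }w.$$

**Proof.** Let $x_0,e_0$ attain $\rho:=\rho(t)$, and choose $\gamma_0\pm\psi\in\partial N(x_0\pm e_0)$. The two subgradient inequalities at $x_0$ give $\psi(e_0)\ge\rho$. Hence $\beta:=\|\psi\|_*\ge\rho/t$.

Put $k(r)=N^*(\gamma_0+r\psi)$ and $\kappa=\beta^2/(4s^2)$. Fenchel's equality at $r=\pm1$, together with $k(0)\ge\gamma_0(x_0)-N(x_0)$, gives
$$\tfrac12k(1)+\tfrac12k(-1)-k(0)\le\psi(e_0)-\rho\le\beta t-\rho\le\frac{\beta^2t^2}{4\rho}=\theta^2\kappa.$$
Let $\tilde k$ be $k$ minus its chord over $[-1,1]$. Then $\tilde k\le0$ there, and $\tilde k(0)\ge-\theta^2\kappa$. So a maximizer $r_0$ of $\tilde k(r)-\kappa r^2$ on $[-1,1]$ has $|r_0|\le\theta$. Consequently, for some real $\alpha$,
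$$k(r_0+r)\le k(r_0)+\alpha r+\kappa r^2\qquad(|r|\le1-\theta).$$

Set $\gamma=\gamma_0+r_0\psi$ and choose $b\in\partial N^*(\gamma)$. Then $\gamma\in\partial N(b)$ and $\|b\|=\|\gamma\|_*/2\le2$. The inequality $k(r_0+r)\ge k(r_0)+r\psi(b)$ forces $\alpha=\psi(b)$. Fenchel's inequality with $\gamma+r\psi$ now yields
$$N(b+w)-N(b)-\gamma(w)\ge r\psi(w)-\kappa r^2\qquad(|r|\le1-\theta).$$
Let $\phi=\psi/\beta$ and $\nu=\min\{|\phi(w)|,2\varepsilon_0\}$. Choose $r$ with the sign of $\phi(w)$ and $|r|=2s^2\nu/\beta\le1-\theta$. The right side is then at least $s^2\nu^2$.

If $b\ne0$, divide $b$ and $\gamma$ by $\|b\|$. By homogeneity, the cutoff becomes $2\varepsilon_0/\|b\|\ge\varepsilon_0$.

If $b=0$, then $\gamma=0$, and the inequality just proved forces $s\le1$. In that case any unit $b$ and $\gamma\in\partial N(b)$ work, with $\phi=\gamma/2$. ∎

## B Proof Section

### B.1 Proof of Theorem 1

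**(i)** We first check that the truncated cost $F(x)=\min\{\|x\|^p,1\}$ is semiconcave. Let $N$ be differentiable at $x$, with $0<r:=\|x\|<1$, and put $r'=\|x+e\|$. Convexity of $N$ and the definition of $\rho$ give
$$2r(r'-r)\le r'^2-r^2\le\nabla N(x)\cdot e+2\rho(\|e\|).$$
Extend $r^p$ from $[0,1]$ by its tangent at $1$. The extension dominates $\min\{r^p,1\}$ and has a $p(p-1)$-Lipschitz derivative. Using $(r'-r)^2\le\|e\|^2\le\rho(\|e\|)$ and $p\ge2$, we get
$$\begin{aligned}F(x+e)&\le r^p+pr^{p-1}(r'-r)+\tfrac{p(p-1)}2(r'-r)^2\\&\le F(x)+\nabla F(x)\cdot e+\tfrac34p^2\rho(\|e\|).\end{aligned}$$
For $\|x\|>1$, the resulting inequality is trivial.

Now take any predictor $h$ and project it onto the unit ball. This does not increase its risk, and it bounds the loss by $4$. Lemma 1 gives $\Phi$ and $\lambda\le4/\delta^p$. For $x\in\mathbb R^n$ and $|y|\le1$, put
$$F_{x,y}(x')=\Phi(x,y)+\min\{\lambda\|x'-x\|^p,4\}=\Phi(x,y)+4F\big((\lambda/4)^{1/p}(x'-x)\big).$$
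These functions are $\omega$-semiconcave with $\omega(e)=3p^2\rho(\|e\|/\delta)$.

Fix $a_0\in\mathcal A$. The map $\zeta=h(g^{-1}(a_0,\cdot))$ satisfies $|\zeta-y|^2\le F_{x,y}$. Theorem 3 therefore gives $H$ satisfying (2) and, by convexity of $\rho$,
$$|H(x)-H(x')|^2\le18p^2\rho\Big(\frac{\|x-x'\|}{2\delta}\Big)\le9p^2\rho\Big(\frac{\|x-x'\|}\delta\Big).$$
By Lemma 1, $\mathcal R_\delta(H\circ\pi)\le\mathcal R_\delta(h)$. Apply this along a minimizing sequence and use Lemma 2.

**(ii)** Take the objects of Lemma 6, a number $0<\varepsilon\le\min\{\varepsilon_0,1\}$, and a unit vector $e$ with $\phi(e)=1$. Apply Lemma 5 with
$$W(x)=s\sqrt{1-\eta^2}\;\mathrm{clip}_{[-\varepsilon/2,\varepsilon/2]}\big(\phi(x-b/2)\big),\qquad U'=\tfrac12(\tau_1b+\tau_2\varepsilon e),$$
where $\tau_1,\tau_2$ are independent uniform signs. The resulting system has at most eight atoms. The points $x_\pm=(b\pm\varepsilon e)/2$ are atoms of both $U'$ and $U$, and
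$$\|x_+-x_-\|=\varepsilon,\qquad |H(x_+)-H(x_-)|\ge s\varepsilon\sqrt{1-\eta^2}.\tag{4}$$

Choose $\theta=1/3$, $\varepsilon=t$ and $\eta^2=1/2$. The lower bound in (4) becomes $\sqrt{\rho(t)/18}$. Also $\|U'\|\le1$, $\|U\|\le2$, and, since $\rho(t)\le3$,
$$|Y|^2\le\tfrac1{24}+\tfrac92<5.$$

Use Lemma 4 to glue these systems over all rational $t\in(0,1]$, with positive weights. Apply Lemma 3 with $c=1/\sqrt5$ and $V=g^{-1}(a_0,\delta U)$. Every solution has $D_h(t\delta)\ge\sqrt{\rho(t)/90}$ at rational $t$, witnessed by two atoms. Monotonicity of $D_h$ and continuity of $\rho$ extend this to all $t\in(0,1]$. ∎

### B.2 Proof of Theorem 2

**(i)** The continuous function $r\mapsto N(x+re)-S^2r^2\|e\|^2$ is midpoint concave, hence concave. Thus $N$ is semiconcave with modulus $S^2\|e\|^2$.

Take $\lambda,\Phi$ from Lemma 1. Apply Theorem 3 to $\zeta=h(g^{-1}(a_0,\cdot))$ and the functions $\Phi(x,y)+\lambda\|\cdot-x\|^2$ with $\Phi(x,y)<\infty$. We obtain $H$ satisfying (2) and
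$$|H(x)-H(x')|^2\le\tfrac32\lambda S^2\|x-x'\|^2.$$
Lemma 1 shows that $\tilde h=H\circ\pi$ has both stated properties. For the last claim, use a minimizing sequence with risks at most $\sigma^2$ and apply Lemma 2.

**(ii)** Choose $t$, then $\theta$ close to $1$ and $\eta$ close to $0$, so that $s\sqrt{1-\eta^2}>s_0$ in (4). Glue that system to the two-atom system given by Lemma 5 with $\eta=1$, $W=0$ and $U'=0$, in which $|Y|=1$.

By Lemma 3, every solution has $\mathrm{Lip}(h)\ge s\sqrt{1-\eta^2}/\delta$, with the parameters of the first system. As the weight of that system tends to zero, $\sigma^2\le\mathbb E|Y|^2\to1$. A sufficiently small positive weight proves the claim. ∎

### B.3 Proof of Theorem 3

**Step 1: Duality.** At each $x$, the admissible values of $H(x)$ form a nonempty compact set. By Tychonoff's theorem, it suffices to find values $z_1,\dots,z_M$ at finitely many distinct points $x_1,\dots,x_M$. Write $e_{jk}=(x_k-x_j)/2$.

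We use the following alternative [14, Thm. 21.3]. If a family of finite convex functions on a Euclidean space has no common recession direction, and no point where all are nonpositive, then some finite nonnegative combination is bounded below by a positive constant.

Suppose the values $z_j$ do not exist. The alternative gives $\mu_j,w_{jk}\ge0$ such that
$$\inf_z\Big\{\sum_j\mu_j\big[\ell_j(z_j)-G_j(x_j)\big]+\sum_{j<k}w_{jk}\big[|z_j-z_k|^2-6\omega(e_{jk})\big]\Big\}>0.\tag{5}$$
Here each pair $(\ell_j,G_j)$ is a finite convex combination of the pairs $(|\cdot-y_i|^2,F_i)$. Thus $\ell_j-|\cdot|^2$ is affine, $G_j$ is $\omega$-semiconcave, and $\ell_j\circ\zeta\le G_j$.

Each constraint function is bounded below. After adding small multiples of constraints and rescaling, we may assume $\mu_j>0$ and $\sum_j\mu_j=1$. We will construct $z$ contradicting (5).

**Step 2: A martingale estimate.** Set $w_{kj}=w_{jk}$. Let $(\xi_t)$ be the stationary continuous-time chain with rates $q_{jk}=w_{jk}/\mu_j$ and law $\mu$. It is reversible, with generator $-\Delta$, where
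$$(\Delta z)_j=\sum_{k\ne j}q_{jk}(z_j-z_k),\qquad \langle z,\Delta z\rangle_\mu=\sum_{j<k}w_{jk}|z_j-z_k|^2.$$
Define
$$Z_t=\frac12\Big(x_{\xi_t}-x_{\xi_0}+\int_0^t(\Delta x)_{\xi_r}\,dr\Big),\qquad c_j=\sum_{k\ne j}q_{jk}\,\omega(e_{jk}).$$
In state $j$, the process $Z$ jumps by $e_{jk}$ at rate $q_{jk}$ and drifts with velocity $-\sum_kq_{jk}e_{jk}$. For a smooth $\omega$-semiconcave $G$, its generator therefore gives
$$\sum_{k\ne j}q_{jk}\big[G(x+e_{jk})-G(x)-\nabla G(x)\cdot e_{jk}\big]\le c_j.$$
By Dynkin's formula, for every $x$ and $j$,
$$\mathbb E\big[G(x+Z_t)\mid\xi_0=j\big]\le G(x)+\mathbb E\Big[\int_0^tc_{\xi_r}\,dr\ \Big|\ \xi_0=j\Big].$$
Mollification preserves $\omega$-semiconcavity, and $Z_t$ is bounded. So the estimate holds for every $\omega$-semiconcave $G$.

**Step 3: A common meeting point.** Run the chain on $[0,3]$ and put
$$u=\frac{x_{\xi_0}+x_{\xi_3}}2+\frac12\int_0^3(\Delta x)_{\xi_r}\,dr.\tag{6}$$
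For every $t\in[0,3]$,
$$u=x_{\xi_t}+\frac12\Big(x_{\xi_3}-x_{\xi_t}+\int_t^3(\Delta x)_{\xi_r}dr\Big)+\frac12\Big(x_{\xi_0}-x_{\xi_t}+\int_0^t(\Delta x)_{\xi_r}dr\Big).$$
Given $\xi_t=j$, the future and the reversed past are independent copies of the chain started at $j$. The last two terms are then independent copies of $Z_{3-t}$ and $Z_t$.

Apply Step 2 twice with $G=G_j$. Let $J=\xi_T$, where $T$ is independent and uniform on $[0,3]$. Averaging over $j$ and $t$ gives
$$\mathbb EG_J(u)\le\sum_j\mu_jG_j(x_j)+3\sum_j\mu_jc_j=\sum_j\mu_jG_j(x_j)+6\sum_{j<k}w_{jk}\,\omega(e_{jk}).\tag{7}$$

**Step 4: Averaging the given selection.** The variable $\zeta(u)$ is bounded. Define $z_j=\mathbb E[\zeta(u)\mid J=j]$. We claim that
$$Q:=\langle z,(1+\Delta)z\rangle_\mu\le\mathbb E|\zeta(u)|^2.\tag{8}$$

For $\varphi:\{1,\dots,M\}\to\mathbb R^m$, let $\bar\varphi=\frac13\int_0^3\varphi_{\xi_t}\,dt$. Then
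$$\mathbb E|\bar\varphi|^2=\frac19\int_0^3\!\!\int_0^3\langle\varphi,e^{-|t-r|\Delta}\varphi\rangle_\mu\,dt\,dr=\langle\varphi,\chi(3\Delta)\varphi\rangle_\mu,$$
where $\chi(s)=2(s-1+e^{-s})/s^2$ and $\chi(0)=1$.

We have $\chi(s)\le(1+s/3)^{-1}$ for $s\ge0$. Indeed, this is equivalent to $s^2-4s+6-(6+2s)e^{-s}\ge0$. That function and its derivative vanish at $0$, and its second derivative is $2-2(1+s)e^{-s}\ge0$. By the spectral theorem,
$$\mathbb E|\bar\varphi|^2\le\langle\varphi,(1+\Delta)^{-1}\varphi\rangle_\mu.$$

Take $\varphi=(1+\Delta)z$. Since $u$ does not depend on $T$,
$$Q=\mathbb E[\zeta(u)\cdot\varphi_J]=\mathbb E[\zeta(u)\cdot\bar\varphi]\le\big(\mathbb E|\zeta(u)|^2\big)^{1/2}Q^{1/2},$$
which proves (8).

Finally, because $\ell_j-|\cdot|^2$ is affine, (8) gives
$$\sum_j\mu_j\ell_j(z_j)=\mathbb E\ell_J(\zeta(u))-\mathbb E|\zeta(u)|^2+\langle z,z\rangle_\mu\le\mathbb EG_J(u)-\sum_{j<k}w_{jk}|z_j-z_k|^2.$$
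Together with (7), this makes the expression in (5) nonpositive, a contradiction. ∎

### B.4 Proof of Proposition 1

Take $b=e_1$ and $\gamma(w)=2w_1$, where $e_1,e_2$ are coordinate vectors. Let $r=\operatorname{sign}(w_2)|w_2|^{q-1}$. The dual exponent exceeds $2$, so $\|e_1+re_2\|_*^2\le1+|w_2|^q$. Fenchel's inequality with the functional $2(e_1+re_2)$ gives
$$\|e_1+w\|_q^2\ge2+2w_1+2|w_2|^q-(1+|w_2|^q).$$
Thus $B(w)\ge|w_2|^q$.

The Weierstrass function
$$W(x)=c\sum_{k\ge0}2^{-kq/2}\cos(2^kx_2)$$
is bounded, $q/2$-Hölder and nowhere differentiable in $x_2$ [15]. For small $c>0$, it satisfies the hypothesis of Lemma 5 with $\eta^2=1/2$.

Let $U'$ be standard Gaussian. Then $U=U'-\tau e_1$ has independent coordinates with smooth positive densities. Generate $V$ from the SCM with non-sensitive noise $\delta U$.

By Lemma 3, a solution exists, and every solution satisfies $h(g^{-1}(a,\delta x))=H(x)$ for each $a$ and almost every $x$. If $h$ were Lipschitz on a ball, continuity would make $W$ Lipschitz on a ball. It would then be differentiable somewhere, which is impossible. ∎

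### B.5 Proof of Proposition 2

**(i)** Let $q=2\varepsilon^{-1}\log n\ge2$ and $\|x\|'=n^{-1/q}\|x\|_q$. Then $\|x\|'\le\|x\|_\infty\le e^{\varepsilon/2}\|x\|'$. Write $\mathcal R'_\delta$ for the robust risk under $\|\cdot\|'$. Concavity in the budget gives
$$\mathcal R_\delta\le\mathcal R'_\delta\le\mathcal R_{e^{\varepsilon/2}\delta}\le e^\varepsilon\mathcal R_\delta.$$
The norm $\|\cdot\|'$ has $S^2\le q-1$ [3]. The solution supplied for it by Theorem 2 therefore has both required properties.

**(ii)** Let $Y=\pi(V)=U$ be uniform on $\{-1,1\}^n$, and let $\delta=n/(8K)$. Coordinatewise clipping to $[-1,1]$ satisfies $|\mathrm{clip}(x)-U|^2\le2\|x-U\|_1$. Hence $K\mathcal R_\delta^*\le2K\delta=n/4$.

If $\mathrm{Lip}(h)=L<\infty$, then $h=H\circ\pi$ for some $H$. Let $U^{(i)}$ be $U$ with its $i$-th sign flipped. The Poincaré inequality on the cube gives
$$\mathbb E|H(U)-\mathbb EH(U)|^2\le\tfrac14\sum_i\mathbb E|H(U)-H(U^{(i)})|^2\le nL^2.$$
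Since $\sigma=\sqrt n$, the triangle inequality yields $\sqrt{\mathcal R_\delta(h)}\ge(1-L)\sqrt n$. Thus $\mathcal R_\delta(h)\le n/4$ forces
$$L\ge\frac12=\frac{\sqrt n}{16K}\cdot\frac\sigma\delta.\qquad∎$$
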